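# Solution Quality of a Warm-Started Penalty Method for Quadratic Programs with Binary Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the objective value reached by the penalty method of Hu and Ralph (Ref. 1) when its subproblems are solved only locally. The problems have binary complementarity constraints and a diagonally dominant convex quadratic objective, normalized to $[0,1]$, with optimal value $f^*$. The penalty terms are weighted by the diagonal of the Hessian. The method starts from the convex relaxation, raises the penalty parameter by at most $\delta$ per step, and accepts any weak second order point that is no worse than the previous iterate. The standard penalty then returns a feasible point of value at most $2(f^*+\delta)^{3/7}$. For the maximum cut problem and $\delta\le 1/400$, it attains at least 0.69 of the optimum. A $C^1$ penalty built from the Gaussian isoperimetric function raises the exponent $3/7$ to $1/2$, and smooth penalties give every exponent below $1/2$. No penalty of the separable form considered guarantees an exponent above $1/2$.

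**Key Words.** Complementarity constraints, penalty methods, second order necessary conditions, warm starts, maximum cut.

## 1 Introduction

A mathematical program with complementarity constraints (MPCC) minimizes $f(z)$ subject to $0\le G(z)\perp H(z)\ge0$ and possibly other constraints. The penalty method keeps the inequalities and adds a term $\rho\,\psi(G(z),H(z))$ to the objective. The standard choice is $\psi=G^TH$.

Hu and Ralph (Ref. 1) analyze this method for a general class of functions $\psi$. They assume that the iterates are stationary points satisfying the weak second order necessary condition (WSONC). A feasible limit point is then B-stationary, provided the MPCC linear independence constraint qualification (MPCC-LICQ) and upper level strict complementarity hold there. Later analyses of this and related methods also describe the limit by its stationarity type; see, for example, Refs. 2–4.

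An MPCC may have exponentially many B-stationary points, of very different quality. The classical theory of penalty methods distinguishes between them only if the subproblems are solved globally. In practice one solves them locally, raises $\rho$ gradually, and starts each from the solution of the last (Ref. 5). We ask whether this procedure carries any guarantee on the objective value, and how the guarantee depends on $\psi$.

We answer the question for the problem

$$\min\quad f(u)\tag{1a}$$
$$\text{s.t.}\quad 0\le \tfrac12(1+u_i)\ \perp\ \tfrac12(1-u_i)\ge0,\qquad i=1,\dots,m,\tag{1b}$$

where $f$ is a convex quadratic of the form (2) below. The feasible set is $\{-1,1\}^m$. At each feasible point, MPCC-LICQ holds, no pair is biactive, and the point is B-stationary. Stationarity therefore says nothing about quality.

Our observation is that the WSONC carries global information. At a point satisfying it, the penalty term is bounded by a multiple of the objective plus a multiple of the optimal value (Lemma 2.1). With warm starts, the penalized value then grows at most like a fractional power of $\rho$. This gives the bounds stated in the abstract. They hold for every descent solver that finds such points, and they do not depend on $m$.

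Penalizing $1-u_i^2$ in binary programming goes back to Raghavachari (Ref. 6). Deforming a convex problem gradually into a nonconvex one is the idea of graduated nonconvexity (Ref. 7), and is related to the networks of Hopfield and Tank (Ref. 8). We know of no earlier worst-case ratio above $1/2$ for such a method on the maximum cut problem.

For comparison, single-vertex local search guarantees only $1/2$. The recursive spectral algorithm of Trevisan (Ref. 9) attains the exponent $1/2$, and has the ratio 0.614 by the analysis of Soto (Ref. 10). Randomized rounding of the semidefinite relaxation gives 0.878 (Ref. 11), which is optimal under the unique games conjecture (Ref. 12). We do not improve on that ratio. Our subject is what the penalty method achieves by itself, in the original $m$ variables and without a semidefinite program.

Two ingredients of the proof have precedents. First, Mei, Misiakiewicz, Montanari and Oliveira (Ref. 13) test a second order condition against the solution of the semidefinite relaxation. They do so for rank-$k$ factorizations with $km$ variables, and their factor $1-1/(k-1)$ is void for $k\le2$. Second, our test directions have the form of the increments of the rounding diffusions of Refs. 14–15. The diffusion of Eldan and Naor (Ref. 15) also uses the Gaussian isoperimetric function. Those algorithms compute the semidefinite solution, whereas here it occurs only in the analysis.

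Sections 1.1 and 1.2 specify the problem and the method. Section 2 proves the basic inequality and the result for the standard penalty, Theorem 2.1. Section 3 determines the best exponent over all penalties of our form. Section 4 shows that the ratio 0.69 survives approximate solution of the subproblems.

### 1.1 Objective Function and Relaxations

Put $u_0=1$. Let $E$ be a set of two-element subsets of $\{0,1,\dots,m\}$, called edges. Each edge has a sign $s_{ij}\in\{-1,1\}$ and a weight $w_{ij}>0$, and the weights sum to 1. The objective is

$$f(u)=\frac14\sum_{\{i,j\}\in E}w_{ij}(u_i-s_{ij}u_j)^2.\tag{2}$$

At a feasible point, $f(u)\in[0,1]$ is the weight of the edges with $u_i\ne s_{ij}u_j$. On $\{-1,1\}^m$, every quadratic function that is not constant there equals a positive multiple of some function (2) plus a constant. Our bounds refer to the representation (2).

We call the problem *homogeneous* if no edge contains 0. The maximum cut problem is the homogeneous case with all $s_{ij}=-1$, and then $1-f(u)$ is the weight of the cut.

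Let $d_i$ be the total weight of the edges containing $i$. We assume $d_i>0$ for $i=1,\dots,m$. Note that $\partial^2f/\partial u_i^2=d_i/2$ and $\sum_{i=1}^md_i\le2$.

Let $f^*$ be the optimal value of (1), and let $f^0$ be the minimum of $f$ on the cube $[-1,1]^m$. The semidefinite relaxation has the value

$$\varepsilon=\min\Big\{\frac14\sum_{E}w_{ij}\|v_i-s_{ij}v_j\|^2:\ v_0,\dots,v_m\in\mathbb R^{m+1},\ \|v_i\|=1\Big\}.\tag{3}$$

The substitutions $u_i=v_i^Tv_0$ and $v_i=u_iv_0$ show that

$$f^0\le\varepsilon\le f^*.$$

In the homogeneous case, $f^0=0$. We state the upper bounds in terms of $\varepsilon$, which is stronger than stating them in terms of $f^*$.

### 1.2 Penalty Functions and Warm Starts

The two functions in each pair of (1b) sum to 1. A separable penalty therefore enters only through a function of one variable.

A *profile* is an even function $\varphi\in C^1[-1,1]\cap C^2(-1,1)$ that is positive on $(-1,1)$ and vanishes at $\pm1$. Write $M=\max\varphi$ and

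$$\psi(u)=\frac14\sum_{i=1}^md_i\varphi(u_i),\qquad F_\rho=f+\rho\psi .$$

Thus $0\le\psi\le M/2$ on the cube. The penalty problem is

$$\min\ F_\rho(u)\qquad\text{s.t.}\quad u\in[-1,1]^m.\tag{4}$$

The profile $\varphi(x)=1-x^2$ gives $\psi=\sum d_iG_iH_i$. This is the standard penalty, once $G_i$ is multiplied by $d_i$.

An index $i$ is *free* at $u$ if $|u_i|<1$. A *second order point* of (4) is a stationary point that satisfies the WSONC. At such a point,

$$\nabla F_\rho(u)^T\xi=0,\qquad \xi^T\nabla^2F_\rho(u)\,\xi\ge0\tag{5}$$

for every $\xi$ supported on the free indices. Only second derivatives with respect to free variables occur in (5). Every local minimizer of (4) is a second order point.

A *run with step* $\delta$ consists of parameters $0=\rho_0<\rho_1<\cdots$ and points $u^k$ with the following properties.

(a) $\rho_k\to\infty$ and $\rho_{k+1}-\rho_k\le\delta$.

(b) $u^0$ minimizes $f$ on the cube, and $u^k$ is a second order point of (4) for $\rho=\rho_k$.

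(c) $F_{\rho_{k+1}}(u^{k+1})\le F_{\rho_{k+1}}(u^k)$.

Property (c) holds whenever a descent method is started from the previous iterate. It cannot be dropped. For the standard penalty and any feasible $u$,

$$u_i\,\partial F_\rho(u)/\partial u_i\le d_i(1-\rho/2),\qquad i=1,\dots,m.$$

Hence, for $\rho>2$, every feasible point is a strict local minimizer of (4), including the worst one.

## 2 Quality of the Penalty Method

The following condition on the profile involves a constant $C>0$, which will determine the exponent in our bounds.

**Condition T.** There are functions $\alpha,\beta\in C[-1,1]\cap C^1(-1,1)$, with $\alpha$ even, $\beta$ odd and $\alpha(1)=\beta(1)=0$, such that on $(-1,1)$:

(a) $\beta'+(\alpha')^2\le C$;

(b) $-\varphi'\beta-\varphi''\alpha^2\ge2\varphi$.

We write $\gamma=\max\alpha^2$.

**Example 2.1** For the standard profile $\varphi=1-x^2$, take

$$\alpha=1-x^2,\qquad \beta=\tfrac43x(1-x^2).$$

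Then $\beta'+(\alpha')^2=4/3$ and

$$-\varphi'\beta-\varphi''\alpha^2=2(1-x^2)(1+x^2/3)\ge2\varphi .$$

Condition T holds with $C=4/3$ and $\gamma=1$.

**Example 2.2** Let $\Phi$ be the standard normal distribution function. Define $t=t(x)$ by $x=2\Phi(t)-1$, and put

$$I(x)=\sqrt{2/\pi}\;e^{-t^2/2},\qquad I(\pm1)=0 .$$

Up to scaling, this is the Gaussian isoperimetric function (Ref. 16). Since $dx/dt=I$, we have $t'=1/I$ and $I'=-t$. The *Gaussian profile* is $\varphi=I^2$. Its derivatives are

$$\varphi'=-2tI,\qquad \varphi''=2t^2-2 .\tag{6}$$

Take $\alpha=I$ and $\beta=tI$, with $\beta(\pm1)=0$. Then $\beta'=1-t^2$, and both parts of Condition T hold with equality for $C=1$. Here $\gamma=M=2/\pi$. This profile is $C^1$ on $[-1,1]$, but $\varphi''$ is unbounded near $\pm1$.

**Lemma 2.1** Let $\varphi$ satisfy Condition T, and let $\rho\ge0$. Every second order point $u$ of (4) satisfies

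$$\rho\,\psi(u)\le C f(u)+\gamma\varepsilon .\tag{7}$$

**Proof.** Let $-1<y<x<1$. By the Cauchy–Schwarz inequality and Condition T(a),

$$(x-y)\big(\beta(x)-\beta(y)\big)+\big(\alpha(x)-\alpha(y)\big)^2\le(x-y)\int_y^x\big(\beta'+(\alpha')^2\big)\le C(x-y)^2 .\tag{8}$$

By symmetry and continuity, the inequality between the outer terms holds for all $x,y\in[-1,1]$.

Write $\alpha_i=\alpha(u_i)$ and $\beta_i=\beta(u_i)$. These numbers vanish for $i=0$ and for every index that is not free. The first relation in (5), with $\xi_i=\beta_i$, reads

$$0=\frac12\sum_Ew_{ij}(u_i-s_{ij}u_j)(\beta_i-s_{ij}\beta_j)+\frac\rho4\sum_{i\ \rm free}d_i\varphi'(u_i)\beta_i .\tag{9}$$

Let $v_0,\dots,v_m$ attain the minimum in (3). For each coordinate $l=1,\dots,m+1$, apply the second relation in (5) with $\xi_i=\alpha_i(v_i)_l$. Summing over $l$ gives

$$0\le\frac12\sum_Ew_{ij}\|\alpha_iv_i-s_{ij}\alpha_jv_j\|^2+\frac\rho4\sum_{i\ \rm free}d_i\varphi''(u_i)\alpha_i^2 .\tag{10}$$

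Since the $v_i$ are unit vectors,

$$\|\alpha_iv_i-s_{ij}\alpha_jv_j\|^2=(\alpha_i-\alpha_j)^2+\alpha_i\alpha_j\|v_i-s_{ij}v_j\|^2,$$

and $\alpha_i\alpha_j\le\gamma$.

Now add (9) and (10). On each edge, use (8) with $x=u_i$ and $y=s_{ij}u_j$, noting that $\alpha(y)=\alpha_j$ and $\beta(y)=s_{ij}\beta_j$. The sums over $E$ contribute at most $2Cf(u)+2\gamma\varepsilon$. By Condition T(b), the sums over the free indices contribute at most $-2\rho\psi(u)$. This proves (7). □

Given a run, define

$$V(\rho)=F_\rho(u^k),\qquad \rho_k\le\rho<\rho_{k+1}.$$

On this interval, $V$ is affine with slope $\psi(u^k)\ge0$, and $\rho-\delta<\rho_k$. By property (c) of a run, every jump of $V$ is downward.

**Lemma 2.2** Suppose that the iterates of a run with step $\delta$ satisfy (7). Put

$$\theta=C/(1+C),\qquad c=\gamma\varepsilon/C.$$

Then, for $0<\tau\le r$,

$$V(r+\delta)+c\le(r/\tau)^\theta\big(f^0+c+M(\tau+\delta)/2\big).\tag{11}$$

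**Proof.** We have $V(0)=f^0$, and all slopes are at most $M/2$. Hence

$$V(\tau+\delta)\le f^0+M(\tau+\delta)/2.$$

Substituting $f(u^k)=V(\rho_k)-\rho_k\psi(u^k)$ in (7) yields

$$\rho_k\psi(u^k)\le\theta\,\big(V(\rho_k)+c\big).\tag{12}$$

Therefore, if $\rho>\delta$ and $\rho_k<\rho<\rho_{k+1}$,

$$V'(\rho)\le\theta\,\frac{V(\rho_k)+c}{\rho_k}\le\theta\,\frac{V(\rho)+c}{\rho-\delta}.$$

Since the jumps are downward, $(V(\rho)+c)(\rho-\delta)^{-\theta}$ is nonincreasing on $(\delta,\infty)$. Comparing its values at $\tau+\delta$ and $r+\delta$ gives (11). □

We can now state the result for the standard penalty.

**Theorem 2.1** Let $\varphi(x)=1-x^2$. Consider any run with step $\delta$ for the problem (1)–(2), and let $\bar u$ be any iterate with $\rho_k\ge1+\delta$. Then:

(i) $\bar u$ is feasible for (1), and for every $\tau\in(0,1]$,

$$f(\bar u)\le\tau^{-4/7}\Big(f^0+\frac{3\varepsilon}4+\frac{\tau+\delta}2\Big)-\frac{3\varepsilon}4;\tag{13}$$

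(ii) $f(\bar u)\le2(\varepsilon+\delta)^{3/7}$;

(iii) if the problem is homogeneous and $\delta\le1/400$, then

$$1-f(\bar u)\ge0.69\,(1-\varepsilon)\ge0.69\,(1-f^*).$$

**Proof.** (i) We have $\partial^2F_\rho/\partial u_i^2=d_i(1-\rho)/2$. By (5), an iterate with $\rho_k>1$ has no free index, so it is feasible. From the first such iterate on, $f(u^k)$ is nonincreasing by property (c).

The iterate that defines $V(1+\delta)$ has $\rho_k>1$. Hence $f(\bar u)\le V(1+\delta)$. Now apply Lemmas 2.1 and 2.2 with $r=1$. By Example 2.1, $\theta=4/7$, $c=3\varepsilon/4$ and $M=1$, which gives (13).

(ii) Put $e=\varepsilon+\delta$. If $e>1/4$, the claimed bound exceeds 1 and is trivial. Otherwise take $\tau=4e$ in (13). Since $f^0\le\varepsilon$,

$$f(\bar u)\le\tfrac{15}4\,e\,(4e)^{-4/7}\le2e^{3/7}.$$

(iii) Here $f^0=0$. Take $\tau=0.32$. Since $0.614^7>0.32^3$, we have $\tau^{3/7}<0.614$ and $\tau^{-4/7}<1.92$. Thus (13) gives

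$$f(\bar u)\le0.307+0.69\,\varepsilon+0.96\,\delta .\tag{14}$$

For $\delta\le1/400$, the right side is at most $0.31+0.69\,\varepsilon$. □

Penalty parameters are often increased geometrically. This still gives a power law, with a smaller exponent.

**Corollary 2.1** Let $\varphi(x)=1-x^2$ and $\sigma>1$. Replace property (a) of a run by $0<\rho_1\le f^*$ and $\rho_{k+1}=\sigma\rho_k$ for $k\ge1$. Put $\lambda=(3+4\sigma)/7$. Then every iterate with $\rho_k>1$ is feasible, and

$$f(u^k)\le\tfrac94\lambda^2(f^*)^{\nu},\qquad \nu=1-\log_\sigma\lambda>0 .$$

**Proof.** Inequality (12) remains true with $c=3f^*/4$. Hence, for $k\ge1$,

$$V(\rho_{k+1})+c\le V(\rho_k)+c+(\sigma-1)\rho_k\psi(u^k)\le\lambda\,\big(V(\rho_k)+c\big).$$

At the last index with $\rho_k\le f^*$, we have $V(\rho_k)+c\le9f^*/4$. After at most $\log_\sigma(1/f^*)+2$ further steps, the parameter exceeds 1. From then on, the iterates are feasible and $f(u^k)$ is nonincreasing, as in Theorem 2.1. □

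For example, $\nu>0.34$ for $\sigma=2$, and $\nu>0.21$ for $\sigma=10$.

## 3 Choice of the Penalty Function

The freedom to choose $\psi$ can be used to improve the exponent $3/7$. We show that the best exponent over all profiles is exactly $1/2$.

### 3.1 Penalties with a Better Exponent

The Gaussian profile has $\varphi'(\pm1)=0$, so the iterates need not become feasible after finitely many steps. We therefore consider limit points.

**Theorem 3.1** Let $\varphi$ be the Gaussian profile. Every limit point $\bar u$ of a run with step $\delta$ is feasible for (1) and satisfies

$$f(\bar u)\le4.5\sqrt{\varepsilon+\delta}.$$

In the homogeneous case, 4.5 can be replaced by 2.8.

**Proof.** First, we show that $V$ is bounded. Let $u$ be a second order point for some $\rho>1$. For a free index $i$, put $t_i=t(u_i)$. By (5) and (6), taking for $\xi$ the $i$th unit vector,

$$\partial f(u)/\partial u_i=\tfrac12\rho\,d_i\,t_i\,I(u_i),\qquad t_i^2\ge1-1/\rho .$$

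By the Cauchy–Schwarz inequality,

$$\Big(\frac{\partial f(u)}{\partial u_i}\Big)^2\le\frac{d_i}4\sum_{j:\{i,j\}\in E}w_{ij}(u_i-s_{ij}u_j)^2 .$$

Divide by $d_i$ and sum over the free indices. Each edge occurs at most twice, so

$$\rho(\rho-1)\psi(u)\le\frac{\rho^2}4\sum_{i\ \rm free}d_it_i^2\varphi(u_i)\le2f(u).$$

Equivalently, $\rho(\rho+1)\psi(u)\le2F_\rho(u)$.

Along the run, it follows that, for $\rho>3+\delta$ and away from the jumps,

$$V'(\rho)\le\frac{2V(\rho)}{(\rho-\delta)(\rho-\delta+1)} .$$

Hence $V(\rho)\,\big(1+1/(\rho-\delta)\big)^2$ is nonincreasing on $[3+\delta,\infty)$, and

$$V(\rho)\le\tfrac{16}9V(3+\delta),\qquad\rho\ge3+\delta .$$

In particular, $\psi(u^k)\to0$. So $\bar u$ is feasible, and $f(\bar u)\le\frac{16}9V(3+\delta)$.

Second, put $A=f^0+(2\varepsilon+\delta)/\pi$. If $\pi A\le3$, apply Lemmas 2.1 and 2.2 with Example 2.2, $r=3$ and $\tau=\pi A$. This gives $V(3+\delta)\le2\sqrt{3A/\pi}$, and therefore

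$$f(\bar u)\le\tfrac{32}9\sqrt{3A/\pi}.$$

If $\pi A>3$, the same bound holds because its right side exceeds 1.

Finally, $A\le(1+2/\pi)(\varepsilon+\delta)$ in general, and $A\le(2/\pi)(\varepsilon+\delta)$ in the homogeneous case. These give the stated constants. □

The framework of Ref. 1 requires a $C^2$ penalty. Truncating the Gaussian profile restores smoothness and finite termination, at an arbitrarily small cost in the exponent.

**Theorem 3.2** For each $\nu\in(0,1/2)$, there are a profile $\varphi\in C^\infty[-1,1]$ and constants $\bar\rho,K$, all depending only on $\nu$, with the following property. In every run with step $\delta$, each iterate with $\rho_k\ge\bar\rho+\delta$ is feasible for (1) and satisfies

$$f(u^k)\le K(\varepsilon+\delta)^\nu .$$

**Proof.** Let $T\ge3$, $x_T=2\Phi(T)-1$ and $I_T=I(x_T)$. On $[-x_T,x_T]$, define

$$\hat\varphi=I^2-I_T^2,\qquad\hat\alpha=I-I_T,\qquad\hat\beta=tI-TI_T\,x/x_T .$$

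All three functions are smooth and vanish at $\pm x_T$. Also,

$$\hat\beta'+(\hat\alpha')^2=1-TI_T/x_T\le1.$$

To check Condition T(b), it suffices by symmetry to consider $0\le t\le T$. Put $\omega=I_T/I=e^{-(T^2-t^2)/2}$, so that $\hat\varphi=I^2(1-\omega^2)$. Using (6) and $x\le x_T$, we obtain

$$\frac{-\hat\varphi'\hat\beta-\hat\varphi''\hat\alpha^2-2\hat\varphi}{2I^2}\ \ge\ t^2-tT\omega-(t^2-1)(1-\omega)^2-(1-\omega^2)=\omega B,$$

where

$$B=(t^2-2)(1-\omega)-t(T-t).$$

Case 1. $t\ge3T/4$. Put $y=t(T-t)$. Then $y\le t^2/3$ and $t^2>9/2$, so $t^2-2\ge1+y$. Also, $1-\omega\ge1-e^{-y}\ge y/(1+y)$. Hence $B\ge0$.

Case 2. $t<3T/4$. Then $\omega\le\omega_T:=e^{-7T^2/32}$ and $B\ge-(2+T^2/4)$.

In both cases,

$$-\hat\varphi'\hat\beta-\hat\varphi''\hat\alpha^2\ge2(1-\eta_T)\hat\varphi,\qquad\eta_T=\frac{\omega_T(2+T^2/4)}{1-\omega_T^2},$$

and $\eta_T\to0$ as $T\to\infty$. Choose $T$ so large that $\eta_T<1$ and $C=1/(1-\eta_T)$ satisfies $1/(1+C)\ge\nu$. Then

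$$\varphi(x)=\hat\varphi(x_Tx),\qquad\alpha(x)=\sqrt C\,\hat\alpha(x_Tx)/x_T,\qquad\beta(x)=C\hat\beta(x_Tx)/x_T$$

satisfy Condition T with the constant $C$.

Next, we prove finite termination. On the cube, $|\partial f/\partial u_i|\le d_i$. At a free index of a second order point, (5) therefore implies

$$|\varphi'(u_i)|\le4/\rho,\qquad\varphi''(u_i)\ge-2/\rho .$$

The only zero of $\varphi'$ in $[-1,1]$ is 0, and $\varphi''(0)<0$. By compactness, there is $\bar\rho\ge1$ such that these two inequalities are incompatible for $\rho\ge\bar\rho$.

As in Theorem 2.1, every iterate with $\rho_k\ge\bar\rho+\delta$ is now feasible and has $f(u^k)\le V(\bar\rho+\delta)$. If $\varepsilon+\delta\le1$, then (11) with $r=\bar\rho$ and $\tau=\varepsilon+\delta$ gives

$$f(u^k)\le\bar\rho^{\,\theta}\,(1+\gamma/C+M)\,(\varepsilon+\delta)^{1/(1+C)} .$$

This proves the claim with $K=\bar\rho^{\,\theta}(1+\gamma/C+M)$. If $\varepsilon+\delta>1$, the claim is trivial because $K\ge1$. □

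### 3.2 A Lower Bound for All Profiles

The next result compares the limit of a run with the true optimal value $f^*$. It holds however slowly the penalty parameter is increased.

**Theorem 3.3** For each profile $\varphi$, there are $\kappa>0$ and problems (1)–(2) with arbitrarily small $f^*>0$ that have the following property. For every parameter sequence as in (a), there is a run, consisting of local minimizers of (4), all of whose limit points $\bar u$ are feasible and satisfy

$$f(\bar u)\ge\kappa\sqrt{f^*}.$$

**Proof.** Let $L\ge2$ be an integer, $m=L+1$ and $R=2M/\varphi(0)$. Use the following edges, with weights given before normalization.

| Edge | Sign | Weight |
|---|---|---|
| $\{i,i+1\}$, $1\le i<L$ | $+1$ | $1$ |
| $\{0,L\}$ | $-1$ | $1$ |
| $\{0,1\}$ | $+1$ | $4/L$ |
| $\{1,L+1\}$ | $+1$ | $RL$ |

Their total weight $W$ is at most $(R+2)L$. We call the $L$ edges in the first two rows the *chain*. The corresponding differences

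$$u_1-u_2,\quad\dots,\quad u_{L-1}-u_L,\quad u_L+1$$

sum to $u_1+1$.

A feasible point with $u_1=1$ therefore violates an edge of the chain, and has $f\ge1/W$. A feasible point with $u_1=-1$ violates the edge $\{0,1\}$, and the point $(-1,\dots,-1)$ violates no other edge. Thus

$$0<f^*\le4/(LW).$$

Let $U=\{u\in[-1,1]^m:u_1\ge0\}$. If $u_1=0$, the squared differences along the chain sum to at least $1/L$. Adding the edge $\{0,1\}$ and the penalty term of index 1, we get

$$4WF_\rho(u)\ge5/L+\rho RL\varphi(0)=5/L+2\rho LM .$$

On the other hand, define $\tilde u\in U$ by $\tilde u_{L+1}=1$ and $\tilde u_i=1-2(i-1)/L$ for $1\le i\le L$. Then

$$4WF_\rho(\tilde u)\le4/L+2\rho LM .$$

So, for every $\rho\ge0$, each minimizer of $F_\rho$ on $U$ has $u_1>0$. It is consequently a local minimizer of (4).

Let $u^k$ minimize $F_{\rho_k}$ on $U$. These points satisfy (c), and $u^0$ minimizes $f$ on the cube by convexity. They therefore form a run.

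Comparison with a feasible point in $U$ gives $\rho_k\psi(u^k)\le1$. Hence every limit point $\bar u$ is feasible and has $\bar u_1=1$. It follows that

$$f(\bar u)\ge\frac1W\ge\frac1{\sqrt{(R+2)LW}}\ge\frac{\sqrt{f^*}}{2\sqrt{R+2}} .$$

Letting $L\to\infty$ completes the proof. □

For the standard profile, Theorems 2.1 and 3.3 place the worst-case exponent between $3/7$ and $1/2$. We have not determined its exact value, nor the exact ratio in Theorem 2.1(iii).

## 4 Approximate Solution of the Penalty Problems

Exact second order points may be expensive to compute, but Lemma 2.1 uses only a few bounded test directions. We make this explicit for the standard penalty and a homogeneous problem.

Let $D(u)=\operatorname{diag}(1-u_i^2)$ and $b(u)=\frac43D(u)u$. Fix $\eta=\delta=1/600$, and start at $u=0$. For $\rho=\delta,2\delta,\dots,1$ in turn, repeat the following moves until neither applies.

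(a) If $|\nabla F_\rho(u)^Tb(u)|>\eta$, move to whichever of $u\pm(\eta/2)b(u)$ has the smaller value of $F_\rho$.

(b) If $D(u)\nabla^2F_\rho D(u)$ has an eigenvalue below $-\eta/m$, take a corresponding eigenvector $\xi$ with $\|\xi\|_\infty=1$. Move to whichever of $u\pm\frac12D(u)\xi$ has the smaller value of $F_\rho$.

At the end, set each coordinate in turn to whichever of $\pm1$ gives the smaller value of $F_1$.

**Theorem 4.1** For a homogeneous problem (1)–(2), this procedure makes at most $\max\{720000,\,2400m\}$ moves of types (a) and (b). It returns a feasible point $\bar u$ with

$$1-f(\bar u)\ge0.69\,(1-\varepsilon)\ge0.69\,(1-f^*).$$

**Proof.** Since $1-u_i^2\le2(1-|u_i|)$, both moves stay in the cube.

The function $F_\rho$ is quadratic, $\psi$ is concave, and $\|b(u)\|_\infty\le1$. Hence $b(u)^T\nabla^2F_\rho\,b(u)\le2$. Move (a) therefore lowers $F_\rho$ by at least $\eta^2/2-\eta^2/4=\eta^2/4$. Move (b) lowers it by at least $\eta/(8m)$, because $\|\xi\|_2\ge1$.

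The penalized value starts at 0 and is never negative. The increases of $\rho$ add at most $1/2$ to it in total. So the number of moves is at most $\max\{2/\eta^2,\,4m/\eta\}$, which is the stated bound.

Suppose that neither move applies, and take $\alpha,\beta$ from Example 2.1. The right side of (9) is then at least $-\eta$. So is the right side of (10), because $\sum_{i=1}^m\|v_i\|^2=m$. The proof of Lemma 2.1 gives (7) with $\varepsilon+\eta$ in place of $\varepsilon$.

The proof of Lemma 2.2 uses the iterates only through (7), the descent property and the initial value. We apply it with $r=1-\delta$ and $\tau=0.32$. As in (14),

$$V(1)\le0.307+0.69\,(\varepsilon+\eta)+0.96\,\delta\le0.31+0.69\,\varepsilon .$$

Finally, $F_1$ is affine in each coordinate separately. The last sweep therefore does not increase it, and $f(\bar u)=F_1(\bar u)\le V(1)$. □

## References

1. HU, X. M., and RALPH, D., *Convergence of a Penalty Method for Mathematical Programming with Complementarity Constraints*, Journal of Optimization Theory and Applications, Vol. 123, pp. 365–390, 2004.

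2. ANITESCU, M., TSENG, P., and WRIGHT, S. J., *Elastic-Mode Algorithms for Mathematical Programs with Equilibrium Constraints: Global Convergence and Stationarity Properties*, Mathematical Programming, Vol. 110, pp. 337–371, 2007.

3. ANDREANI, R., SECCHIN, L. D., and SILVA, P. J. S., *Convergence Properties of a Second Order Augmented Lagrangian Method for Mathematical Programs with Complementarity Constraints*, SIAM Journal on Optimization, Vol. 28, pp. 2574–2600, 2018.

4. NURKANOVIĆ, A., and LEYFFER, S., *A Globally Convergent Method for Computing B-Stationary Points of Mathematical Programs with Equilibrium Constraints*, arXiv:2501.13835, 2025.

5. HALL, J., NURKANOVIĆ, A., MESSERER, F., and DIEHL, M., *LCQPow: A Solver for Linear Complementarity Quadratic Programs*, arXiv:2211.16341, 2022.

6. RAGHAVACHARI, M., *On Connections between Zero-One Integer Programming and Concave Programming under Linear Constraints*, Operations Research, Vol. 17, pp. 680–684, 1969.

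7. BLAKE, A., and ZISSERMAN, A., *Visual Reconstruction*, MIT Press, Cambridge, Massachusetts, 1987.

8. HOPFIELD, J. J., and TANK, D. W., *"Neural" Computation of Decisions in Optimization Problems*, Biological Cybernetics, Vol. 52, pp. 141–152, 1985.

9. TREVISAN, L., *Max Cut and the Smallest Eigenvalue*, SIAM Journal on Computing, Vol. 41, pp. 1769–1786, 2012.

10. SOTO, J. A., *Improved Analysis of a Max-Cut Algorithm Based on Spectral Partitioning*, SIAM Journal on Discrete Mathematics, Vol. 29, pp. 259–268, 2015.

11. GOEMANS, M. X., and WILLIAMSON, D. P., *Improved Approximation Algorithms for Maximum Cut and Satisfiability Problems Using Semidefinite Programming*, Journal of the ACM, Vol. 42, pp. 1115–1145, 1995.

12. KHOT, S., KINDLER, G., MOSSEL, E., and O'DONNELL, R., *Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs?*, SIAM Journal on Computing, Vol. 37, pp. 319–357, 2007.

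13. MEI, S., MISIAKIEWICZ, T., MONTANARI, A., and OLIVEIRA, R. I., *Solving SDPs for Synchronization and MaxCut Problems via the Grothendieck Inequality*, Proceedings of the Conference on Learning Theory, 2017.

14. ABBASI-ZADEH, S., BANSAL, N., GURUGANESH, G., NIKOLOV, A., SCHWARTZ, R., and SINGH, M., *Sticky Brownian Rounding and Its Applications to Constraint Satisfaction Problems*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2020.

15. ELDAN, R., and NAOR, A., *Krivine Diffusions Attain the Goemans–Williamson Approximation Ratio*, arXiv:1906.10615, 2019.

16. BOBKOV, S. G., *An Isoperimetric Inequality on the Discrete Cube, and an Elementary Proof of the Isoperimetric Inequality in Gauss Space*, Annals of Probability, Vol. 25, pp. 206–214, 1997.
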